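# Vanishing Optimality Gaps for Volunteer Engagement and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization staffed by volunteers must decide when to spend on engaging them and whom to call next from its sign-up list. Ata, Tongarlak, Lee and Field model these decisions with a Markovian multiclass queueing network in heavy traffic. They show that a nested threshold policy solves a Brownian approximation, and they conjecture that its optimality gap in the network of size $n$ is $o(\sqrt n)$. We prove this conjecture, comparing with all admissible policies that keep the prescribed queue proportions up to $o(\sqrt n)$. When their scheduling rule is held fixed, the gap is only $O(n^{-1/2})$, although the cost has order $\sqrt n$. We then allow arbitrary preemptive, work-conserving scheduling. A static priority rule combined with nested thresholds is within $O(1)$ of optimal. If a single class has the smallest attrition rate, it is within $O(n^{-1/2})$, and we determine the optimal cost to the same accuracy. An example shows that the order $n^{-1/2}$ cannot be improved for either policy.

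## 1 Introduction

Food banks and similar organizations promise a steady output, but the people who produce it decide for themselves when to work. Newsletters, talks and other engagement activities lengthen the sign-up list, at a price. A list that runs empty leaves work undone. The manager therefore needs to know when each activity is worth its cost.

Ata, Tongarlak, Lee and Field (2024), henceforth ATLF, study this question in a queueing network with repeat and one-time volunteers. They fix the proportions in which the classes share the list and pass formally to a one-dimensional Brownian control problem. Their main result, Theorem 2, states that a nested threshold policy is optimal for that problem within a class of stationary Markov policies. It gives no guarantee for the network. ATLF close with two open problems. The first is to prove that the optimality gap in the network of size $n$ is $o(\sqrt n)$. The second is to optimize the scheduling decisions as well.

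This paper addresses both problems. All results concern the unscaled long-run average cost of the network, and the competing policies may depend on the entire history. As in ATLF, service is preemptive and work-conserving.

Theorem 1 proves the conjecture. It also shows that, under the ATLF scheduling rule, no engagement policy improves on the Brownian thresholds by more than $O(n^{-1/2})$. Thus the gap tends to zero while the cost tends to infinity.

Theorem 2 treats engagement and scheduling jointly. Call the sum of a class's cancellation rate and repose exit rate its *attrition rate*. We serve the classes in decreasing order of attrition rate and compute the thresholds from the smallest rate. The gap of this policy is $O(1)$. If only one class attains the smallest rate, the gap is $O(n^{-1/2})$ and the optimal cost is $\sqrt n\,\beta+\beta_1+O(n^{-1/2})$, with an explicit $\beta_1$. Proposition 2 shows that the order $n^{-1/2}$ is attained.

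The difficulty is that the Brownian approximation misstates the cost by a term of order one. We must show that a competing policy can hardly change this term without paying more elsewhere. For Theorem 1 we do this by coupling two copies of the network. For Theorem 2 we compute the term, and we absorb the errors near the thresholds, where the value function is not smooth, into the losses that the competitor incurs by deviating.

**Literature Review.** Brownian control approximations go back to Harrison (1988). Ata, Harrison and Shepp (2005) and Ghosh and Weerasinghe (2010) study related drift control problems, and Xie and Yin (2022) study arrival control of a single-server queue with idleness costs. Ata and Tongarlak (2013) and Kim and Ward (2013) use Brownian models to schedule impatient customers. Their work shows how abandonment rates affect the choice of the class that holds the workload, and our choice of the lowest-priority class follows that idea. Our order of the other classes is the $c\mu$ rule of Cox and Smith (1961), with lost work as the holding cost.

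A second stream quantifies optimality gaps under dynamic control. Ata and Gurvich (2012) obtain a polylogarithmic gap for discounted many-server scheduling. Huang and Gurvich (2018) bound the gaps of Brownian prescriptions for single-class queues, and Braverman, Gurvich and Huang (2020) develop bounds from Taylor expansions of value functions. Abeille, Bouchard and Croissant (2022) give rates for ergodic control of jump processes, and correction terms under additional smoothness. Their setting has no reflecting boundary and no collapse of dimension, and their control does not act at leading order, as scheduling does here.

The closest precedents for a vanishing gap concern the choice of a single staffing parameter. Randhawa (2016), using expansions of Janssen, van Leeuwaarden and Zwart (2011), shows that square-root staffing has gap $O(n^{-1/2})$; see also Sanders et al. (2016). The observation that a prescription can be an order more accurate than the approximation behind it comes from that work. We establish the same effect against history-dependent policies in a multiclass network.

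Our tools also have precedents. We use generator comparison (Gurvich 2014; Braverman and Dai 2017), perturbed test functions (Kushner 1984), and conservation laws obtained from quadratic test functions (Bertsimas, Paschalidis and Tsitsiklis 1994). We bound differences of the solution of a discrete Poisson equation by coupling, as in Braverman (2022), with a concave function of a distance in the spirit of Eberle (2016).

## 2 Model

We use the ATLF model, in notation that treats both kinds of volunteers alike. There are $d$ classes and $L$ engagement activities. The state $q\in\mathbb Z_+^d$ counts the volunteers of each class on the list.

The manager chooses engagement levels $\delta\in[0,1]^L$ and a service allocation $u\in\mathbb R_+^d$. We require $u_j=0$ if $q_j=0$, and $\sum_ju_j=1$ if $q\ne0$. In the $n$th system, $q_j$ increases and decreases by one at the respective rates

$$a_j=\big(n\lambda_j+\sqrt n\,b_j(\delta)\big)\Big(1-\frac{\nu_jq_j}{n}\Big),\qquad o_j=n\mu_ju_j+\gamma_jq_j,\tag{1}$$

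where $b_j(\delta)=b_{j0}+\sum_lb_{jl}\delta_l$. Here $\lambda_j,\mu_j>0$, $b_{j0}<0$, and $\gamma_j,\nu_j,b_{jl}\ge0$ for $l\ge1$.

A one-time class has $\nu_j=0$. A repeat class has $\nu_j>0$ and an integer population $n/\nu_j$, which bounds $q_j$. In the notation of ATLF, $\nu_j=1/\hat k_j$. The nominal repose exit rate is $r_j=\nu_j\lambda_j$, and $\gamma_j$ is the cancellation rate. We assume that every attrition rate

$$\kappa_j=r_j+\gamma_j$$

is positive. Write $m_j=1/\mu_j$ and $\rho_j=\lambda_jm_j$, and let $W=\sum_jm_jq_j$ be the workload.

**Heavy Traffic Assumption.** The parameters above do not depend on $n$, and $\sum_j\rho_j=1$.

A policy $\Pi$ is *admissible* if $(u(t),\delta(t))$ is predictable with respect to a filtration in which the state process $Q$ has the intensities (1). Randomization and dependence on the past are allowed. With $Q(0)=0$, the cost is

$$J^n(\Pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(\sqrt n\sum_lF_l\delta_l(s)+np\,\mathbf 1\{Q(s)=0\}\Big)ds.$$

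Let $J_*^n$ be its infimum over admissible policies. Finally, put

$$\theta(\delta)=\sum_jm_jb_j(\delta)=\theta_0+\sum_l\eta_l\delta_l,\qquad c_l=F_l/\eta_l,\qquad\sigma^2=2\sum_j\rho_jm_j.$$

Then $\theta_0<0$. As in ATLF, we assume $\eta_l>0$ and $0<c_1<\dots<c_L<p$.

## 3 The Approximating Brownian Control Problem

Suppose that class $j$ holds a fraction $x_j$ of the workload, and let $\kappa=\sum_jx_j\kappa_j$. ATLF approximate $w=W/\sqrt n$ by a diffusion with drift $\theta(\delta)-\kappa w$ and variance $\sigma^2$, reflected at zero at unit cost $p$. In terms of the marginal value of work $g$, which is $p-v$ in their notation, the Bellman equation reads

$$\frac{\sigma^2}2g'=(\kappa w-\theta_0)g-\sum_l\eta_l(g-c_l)^+-\beta,\qquad g(0)=p,\quad g(\infty)=0.\tag{2}$$

Given a solution, define $\delta_l^*(w)=\mathbf 1\{g(w)>c_l\}$, $b_j^*=b_j(\delta^*)$ and $\theta^*=\theta(\delta^*)$. Let $\pi$ be the probability density on $[0,\infty)$ proportional to

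$$\exp\Big\{\frac2{\sigma^2}\int_0^w(\theta^*(z)-\kappa z)\,dz\Big\},$$

and write $\pi[\psi]=\int_0^\infty\psi\pi$.

The existence of a monotone solution of (2) is Theorem 1 of ATLF. We need some further properties, so Section A of the Supplement proves the following statement in full.

**Proposition 1.** *For each $\kappa>0$, equation (2) has a unique solution with $\beta>0$ and $g\in C^1$. The constant $\beta=\beta(\kappa)$ is strictly increasing in $\kappa$. We have $g'<0$, so $\delta^*_l(w)=\mathbf 1\{w<\tau_l\}$ for thresholds $\tau_1>\dots>\tau_L>0$. Away from the thresholds $g$ is smooth, and for some positive constants $c$ and $C_i$,*

$$g(w)\ge\frac c{1+w},\qquad|g^{(i)}(w)|\le\frac{C_i}{(1+w)^{i+1}}\quad(i\ge0),\qquad|g(w)-c_l|\ge c\min\{1,|w-\tau_l|\}.\tag{3}$$

*Moreover, $\pi|g'|$ is decreasing and $\frac{\sigma^2}2\pi(0)g'(0)=-\kappa\,\pi[g]$.*

## 4 Optimality Gaps in the Original System

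From now on, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model parameters and on $x$, but not on $n$, the state or the policy. The same holds for the constants in $O(\cdot)$. All statements are for sufficiently large $n$.

### 4.1 Fixed Proportions

Fix $x_j>0$ with $\sum_jx_j=1$, and let $\kappa=\sum_jx_j\kappa_j$. The deviation of class $j$ from its target is

$$D_j(q)=q_j-x_j\mu_jW.$$

When $q\ne0$, the *tracking rule* serves the class with the largest $D_j$, breaking ties by lowest index. That class is nonempty because $\sum_jm_jD_j=0$. The ATLF policy $\Pi_x$ uses the tracking rule and runs activity $l$ exactly when $W<\sqrt n\,\tau_l$.

ATLF impose the proportions through an approximate equality. We measure how far a policy departs from them by

$$\Delta^n(\Pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t|D(Q(s))|\,ds.$$

The proportions hold on the diffusion scale when $\Delta^n=o(\sqrt n)$. The next theorem is proved in Section C.

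**Theorem 1.**

*(i) We have $\Delta^n(\Pi_x)\le C$ and $J^n(\Pi_x)=\sqrt n\,\beta(\kappa)+O(1)$. Every admissible policy $\Pi$ satisfies*

$$J^n(\Pi)\ge J^n(\Pi_x)-C\big(1+\Delta^n(\Pi)\big).$$

*(ii) Every admissible policy $\Pi$ that uses the tracking rule satisfies*

$$J^n(\Pi)\ge J^n(\Pi_x)-Cn^{-1/2}.$$

Part (i), applied to policies with $\Delta^n=o(\sqrt n)$, is the ATLF conjecture.

### 4.2 Joint Engagement and Scheduling

We now drop the proportions. Label the classes so that $\kappa_1\ge\dots\ge\kappa_d$, and solve (2) with $\kappa=\kappa_d$. The policy $\Pi_*$ serves the nonempty class of lowest index and runs activity $l$ exactly when $W<\sqrt n\,\tau_l$.

To describe its cost, put $\bar\rho_k=\sum_{j\le k}\rho_j$ and

$$\begin{aligned}\beta_1={}&\pi[g]\Big(\sum_{k<d}\frac{\kappa_k-\kappa_{k+1}}{1-\bar\rho_k}\sum_{j\le k}\rho_jm_j-\frac{\kappa_dm_d}2\Big)+\nu_d\,\pi[w\,b_d^*\,g]\\&-\frac12\,\pi\Big[g'\Big(\sum_jm_j(2m_j-m_d)b_j^*+m_d(\gamma_d-r_d)w\Big)\Big]-\pi[g'']\sum_j\rho_jm_j(m_j-m_d).\end{aligned}\tag{4}$$

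This involves only one-dimensional integrals, whatever the number of classes. The next theorem is proved in Section D.

**Theorem 2.**

*(i) We have $J^n(\Pi_*)=\sqrt n\,\beta(\kappa_d)+\beta_1+O(n^{-1/2})$ and $J^n(\Pi_*)-J^n_*\le C$.*

*(ii) If $d=1$ or $\kappa_{d-1}>\kappa_d$, then*

$$0\le J^n(\Pi_*)-J_*^n\le Cn^{-1/2},\qquad J_*^n=\sqrt n\,\beta(\kappa_d)+\beta_1+O(n^{-1/2}).$$

The two theorems and the strict monotonicity of $\beta(\cdot)$ give the value of scheduling.

**Corollary 1.** *We have $J^n(\Pi_x)-J^n_*=\sqrt n\,\big[\beta(\sum_jx_j\kappa_j)-\beta(\kappa_d)\big]+O(1)$. The bracket is positive unless all attrition rates are equal.*

## 5 Examples

**The food bank.** In the ATLF base case, the three classes have a common cancellation rate. Individuals leave repose about $3.1$ times a year, corporate volunteers about $0.6$ times a year, and social groups do not return. The smallest attrition rate is therefore unique, and Theorem 2(ii) applies. The priority order is individuals, then corporate volunteers, then social groups. Keeping a frequent volunteer waiting is costly because it postpones that person's later visits.

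**Ties.** The hypothesis of Theorem 2(ii) cannot simply be omitted. Take two classes with equal attrition rates and a common mean service time $m$. Let one be a one-time class. Let the other be a repeat class that no activity targets, with parameters $\nu,r>0$ and $b<0$. Both labelings are allowed, and they have the same $g$ and $\beta$. By (4), placing the repeat class last instead of first changes $\beta_1$ by $\nu b\,\pi[wg]+mr\,\pi[wg']<0$. By Theorem 2(i), the labeling that places it first has a gap bounded away from zero.

**Sharpness.** With one class, $\Pi_x$ and $\Pi_*$ coincide and every policy uses the tracking rule. The following result, proved in Section E, therefore shows that the rates in Theorems 1(ii) and 2(ii) cannot be improved in general.

**Proposition 2.** *There are parameters with $d=L=1$ for which $J^n(\Pi_*)-J_*^n\ge cn^{-1/2}$ for all sufficiently large $n$.*

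## 6 Concluding remarks

The Brownian thresholds are more accurate than the approximation from which they come. Under the tracking rule they lose $O(n^{-1/2})$ against the best engagement policy. Combined with priority by attrition rate, they lose $O(n^{-1/2})$ against every admissible policy, provided that the smallest attrition rate is unique.

We have not constructed a policy with vanishing gap for the joint problem when the smallest rate is tied. Our proofs also rely on exponential distributions and preemption, and Theorem 1 analyzes the tracking rule rather than first-come-first-served. Finally, Proposition 2 concerns the Brownian thresholds; it does not rule out a smaller gap for corrected ones.

# Supplement: Proofs

## A Proof of Proposition 1

For bounded continuous $\psi$, define

$$\mathcal T\psi(w)=\frac2{\sigma^2}\int_0^\infty\psi(w+z)\exp\Big\{-\frac{2(\kappa w-\theta_0)z+\kappa z^2}{\sigma^2}\Big\}dz.\tag{A1}$$

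This function solves $\frac{\sigma^2}2\chi'=(\kappa w-\theta_0)\chi-\psi$. Let $\chi_0=\mathcal T1$. From the integral, $\chi_0\ge c/(1+w)$, $\chi_0'<0$ and $|\chi_0^{(i)}|\le C_i(1+w)^{-i-1}$.

Fix $\beta\ge0$ and ignore the condition at zero. A solution of (2) that vanishes at infinity eventually solves the linear equation with $\psi=\beta$. The nonzero homogeneous solutions are unbounded, so it equals $\beta\chi_0$ for large $w$. The right side of (2) is Lipschitz in $g$, uniformly for bounded $w$. Hence there is exactly one such solution $g_\beta$ on $[0,\infty)$, and $g_\beta(0)$ is continuous in $\beta$.

Comparing solutions backward from large $w$ shows that $g_\beta\ge\beta\chi_0$. It also shows that $g_\beta(0)$ is strictly increasing in $\beta$ and, for $\beta>0$, strictly decreasing in $\kappa$. Since $g_0=0$, exactly one $\beta>0$ gives $g_\beta(0)=p$, and it is strictly increasing in $\kappa$.

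By (2), $g'$ is locally Lipschitz. Differentiating gives, almost everywhere,

$$\frac{\sigma^2}2g''=\kappa g+(\kappa w-\theta^*)g',\qquad\text{that is,}\qquad\frac{\sigma^2}2(\pi g')'=\kappa\pi g>0.\tag{A2}$$

Since $\pi g'\to0$ at infinity, we obtain $\frac{\sigma^2}2\pi(w)g'(w)=-\kappa\int_w^\infty\pi g$. This proves $g'<0$ and the last two assertions.

Between consecutive thresholds, (2) is linear with smooth coefficients. On $[\tau_1,\infty)$ we have $g=\beta\chi_0$. These facts and $g'(\tau_l)<0$ give (3). ∎

## B Auxiliary Estimates

Put $\epsilon=n^{-1/2}$, $w=\epsilon W$ and $\iota=\mathbf 1\{q=0\}=1-\sum_ju_j$. Functions such as $g$ are evaluated at $w$, and $b_j$ means $b_j(\delta)$. The scaled cost rate and the generator are

$$\Gamma=\sum_lF_l\delta_l+\frac{p\iota}\epsilon,\qquad\mathcal A\Psi=\sum_j\Big(a_j[\Psi(q+e_j)-\Psi(q)]+o_j[\Psi(q-e_j)-\Psi(q)]\Big).$$

Terms with zero rate are omitted. From (1),

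$$\epsilon^2a_j=\lambda_j+O(\epsilon(1+w)),\qquad\epsilon^2o_j=\mu_ju_j+O(\epsilon w),\qquad\epsilon^2\sum_j(a_j+o_j)\le C(1+\epsilon w).\tag{B1}$$

The jump moments $M_i=\sum_j(\epsilon m_j)^i(a_j+(-1)^io_j)$ of $w$ satisfy

$$\begin{aligned}M_1&=\iota/\epsilon+\theta(\delta)-\epsilon\sum_j(\kappa_j+\epsilon\nu_jb_j)m_jq_j,\\M_2&=\sigma^2+\sum_jm_j(u_j-\rho_j)+\epsilon\sum_jm_j^2b_j+\epsilon^2\sum_j(\gamma_j-r_j)m_j^2q_j+O(\epsilon^2w),\\M_3&=\epsilon\sum_jm_j^2(\rho_j-u_j)+O(\epsilon^2(1+w)).\end{aligned}\tag{B2}$$

Also $M_2\ge c$, because of services when $q\ne0$ and arrivals when $q=0$. Since $w\iota=0$, Taylor's formula gives, for each fixed integer $k\ge2$,

$$\mathcal Aw^k\le kw^{k-1}M_1+C(1+w)^{k-2}M_2\le C-cw^k.\tag{B3}$$

Finally, (2) can be written as

$$\sum_lF_l\delta_l-(\theta(\delta)-\kappa w)g-\frac{\sigma^2}2g'=\beta+R,\qquad R=\sum_l\eta_l|g-c_l|\,|\delta_l-\delta_l^*|.\tag{B4}$$

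The first lemma replaces a policy by a probability measure.

**Lemma 1.** *For every admissible $\Pi$ there is a probability measure on the triples $(q,u,\delta)$, with expectation $\langle\cdot\rangle$, such that $\epsilon J^n(\Pi)=\langle\Gamma\rangle$ and $\langle\mathcal A\Psi\rangle=0$ for every $\Psi$ of polynomial growth. For each fixed $k$ and every bounded interval $I$,*

$$\langle w^k\rangle\le C,\qquad\langle\iota\rangle\le C\epsilon,\qquad\langle\mathbf 1\{w\in I\}\rangle\le C(|I|+\epsilon).$$

**Proof.** The total queue length is dominated by a Poisson process, so Dynkin's formula applies to polynomials. By (B3), the time averages of $\mathbb Ew^k$ are bounded. Hence the expected occupation measures on $[0,t]$, normalized by $t$, are tight, and they integrate polynomials uniformly. Take a weak limit along times that attain the limit superior in $J^n(\Pi)$. This gives the cost identity and the moment bounds.

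Dynkin's formula gives $\langle\mathcal A\Psi\rangle=0$ for finitely supported $\Psi$. Dominated convergence extends this to polynomial growth. In particular $\langle M_1\rangle=0$, so $\langle\iota\rangle\le C\epsilon$ and $\langle|M_1|\rangle\le C$.

Let $\phi'(0)=0$, and let $\phi''$ be the indicator of the $\epsilon\max_jm_j$-neighborhood of $I$. Then $|\phi'|\le C(|I|+\epsilon)$ and $\mathcal A\phi\ge\phi'M_1+\frac12M_2\mathbf 1\{w\in I\}$. Averaging proves the last bound. ∎

Apart from the cost identity, the lemma holds for a limit along any sequence of times tending to infinity. If the policy chooses $u$ or $\delta$ as a function of $q$, the same relation holds under the limit measure.

We write $\mathcal E=\langle R\rangle/\epsilon\ge0$. For $K\ge K_0=\max\{1,m_1,\dots,m_d\}$, let

$$B_K=\mathbf 1\{\min_l|w-\tau_l|\le2K\epsilon\},\qquad B=B_{K_0}.$$

By Lemma 1, $\langle B_K\rangle\le CK\epsilon$. When $B=0$, no jump crosses a threshold.

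In the next lemma, $x$ may have zero entries, and $\kappa=\sum_jx_j\kappa_j$. Note that $\epsilon|D|\le Cw$.

**Lemma 2.** *There is a function $h$ with $h(q+e_j)-h(q)=-\epsilon m_jg+O(\epsilon^2)$ such that, for all $(q,u,\delta)$,*

$$\Gamma+\mathcal Ah=\beta+R+\epsilon g\sum_j(\kappa_j-\kappa)m_jq_j+O(\epsilon+\epsilon|D|B).\tag{B5}$$

*Consequently, every admissible policy satisfies*

$$J^n(\Pi)=\sqrt n\,\beta+\mathcal E+\Big\langle g\sum_j(\kappa_j-\kappa)m_jq_j\Big\rangle+O(1).\tag{B6}$$

**Proof.** Let $\bar m=\sum_jx_jm_j$ and $f(q)=\sum_jm_j^2D_j=\sum_jm_j^2q_j-\bar mW$. Define

$$h=-\int_0^wg-\frac{\epsilon\bar m}2g-\frac{\epsilon^2}2g'f.$$

The formula for the increments follows from (3) and $\epsilon|f|\le Cw$.

The generator applied to the first term of $h$ is $-gM_1-\frac12g'M_2+O(\epsilon)$. By (B2) and (B4), adding $\Gamma$ gives

$$\beta+R+\epsilon g\sum_j(\kappa_j-\kappa)m_jq_j-\frac12g'\sum_jm_j(u_j-\rho_j)+O(\epsilon).$$

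The second term of $h$ contributes $-\frac12\bar mg'\iota+O(\epsilon)$. For the third, (B1) and (3) give

$$\epsilon^2\mathcal A(g'f)=g'\Big(\sum_jm_j(\rho_j-u_j)-\bar m\iota\Big)+\epsilon^2f\,\mathcal Ag'+O(\epsilon).$$

We have $f(0)=0$. For $q\ne0$, $|\mathcal Ag'|\le C(1+w)^{-2}+CB/\epsilon$, because $g'$ is Lipschitz across the thresholds. Thus $\epsilon^2f\mathcal Ag'=O(\epsilon+\epsilon|D|B)$.

On adding the three contributions, the terms containing $u$ and $\iota$ cancel, which proves (B5). Averaging gives (B6), since $\langle|D|B\rangle\le C\langle B\rangle/\epsilon\le C$. ∎

We next control the distance $y$ of the state from the desired configuration. There are two settings.

**(F)** The policy uses the tracking rule. Put $y=(\sum_jm_jD_j^2)^{1/2}$ and $s=0$.

**(P)** The policy is arbitrary and $\kappa=\kappa_d$. Put $y_k=\sum_{j\le k}m_jq_j$ and $s_k=(1-\sum_{j\le k}u_j)y_k$. Let $y=y_{d-1}$ and $s=s_{d-1}$.

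In both settings, $y$ is a seminorm on the orthant, $y^2$ is a quadratic form, $\epsilon y\le Cw$, and $0\le s\le y$. Put $S=\langle gs\rangle$. With $\mathcal L=\sum_j(\lambda_j-\mu_ju_j)\partial_j$, there is a constant $c_*>0$ such that

$$\mathcal LW=\iota,\qquad\mathcal L(y^2/2)\le-c_*y+s.\tag{B7}$$

Indeed, in (P) we have $\mathcal L(y^2/2)=-\rho_dy+s$. In (F) we have

$$\mathcal L(y^2/2)=\sum_j\rho_jD_j-\max_jD_j\le-\min_j\rho_j\,\big(\max_jD_j-\min_jD_j\big),$$

and $\min_jD_j\le0\le\max_jD_j$.

For each threshold, define $\xi_l=(w-\tau_l)/\epsilon$ and $\omega_l=(1+w)^{-1}(1+\xi_l^2+y^2)^{-1}$.

**Lemma 3.** *In both settings:*

*(i) $\langle y\rangle\le C+C\epsilon^{-1/2}S$;*

*(ii) $\langle\omega_l(1+y)^3\rangle\le C(\epsilon+S)$;*

*(iii) $\langle(1+y)B_K\rangle\le C(K^2\epsilon+S)$ for $K_0\le K\le1/\epsilon$, with $C$ independent of $K$.*

*In setting (F), also $\langle y^5\rangle\le C$.*

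**Proof.** For smooth $\Psi$, (B1) gives

$$\epsilon^2\mathcal A\Psi\le\mathcal L\Psi+C\epsilon(1+w)|\nabla\Psi|+C(1+\epsilon w)\sup|\nabla^2\Psi|,\tag{B8}$$

where the supremum is over the points of the orthant within distance one of $q$.

For $\Psi=y^2/2$, the right side is at most $-c_*y+s+C(1+w)^2$. If $w\le\epsilon^{-1/2}$, then $s\le C\epsilon^{-1/2}gs$ by (3). Otherwise $s\le Cw/\epsilon\le Cw^3$. Averaging proves (i).

In setting (F), the choice $\Psi=y^6$ gives the bound $-cy^5+C(1+w)^2(1+y)^4$. Young's inequality and Lemma 1 then yield $\langle y^5\rangle\le C$.

For (ii), drop the index $l$ and take $\Psi=\omega y^4$. Let $\Omega=1+\xi^2+y^2$. For $i=1,2$,

$$|\nabla^i\omega|\le C\omega\Big(\Omega^{-1/2}+\frac\epsilon{1+w}\Big)^i\le\frac{C\omega}{(1+y)^i}.$$

Hence $|\nabla\Psi|\le C\omega y^3$ and $|\nabla^2\Psi|\le C\omega y^2$. Moreover, $\omega$ changes by a bounded factor over distance one.

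Regard $\Psi$ as a function of $W$ and $y^2/2$. Its derivative in the second variable is $4\omega y^2(1-y^2/(2\Omega))$, which lies in $[2\omega y^2,4\omega y^2]$. Its derivative in $W$ vanishes at $q=0$. So (B7) and (B8) give

$$\begin{aligned}\epsilon^2\mathcal A\Psi&\le\omega\big[-2c_*y^3+4y^2s+C(1+y)^2+C\epsilon(1+w)(1+y)^3\big]\\&\le-c\,\omega(1+y)^3+C\omega+Cgs+C\epsilon(1+y).\end{aligned}$$

Summing Lemma 1 over intervals of length $\epsilon$ gives $\langle\omega\rangle\le\langle(1+\xi^2)^{-1}\rangle\le C\epsilon$. Averaging and using (i) proves (ii).

For (iii), the states with $y<K$ contribute at most $CK^2\epsilon$. If $y\ge K$ and $|\xi_l|\le2K$, then $w\le C$ and $1+\xi_l^2+y^2\le6y^2$. Hence $1+y\le C\omega_l(1+y)^3$, and (ii) applies. ∎

## C Proof of Theorem 1

We work in setting (F) and put $Z=(1+y)(1+w)^9$. Two lemmas prepare the proof.

**Lemma 4.** *Run two independent copies $Q,Q'$ of the network under $\Pi_x$, from feasible states $q$ and $q+e_j$. Let $T$ be their meeting time. Then*

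$$\mathbb E\int_0^T\big(1+y(Q(t))+y(Q'(t))\big)dt\le C\epsilon Z(q).$$

**Proof.** Primes on state variables refer to the second copy, and $\tilde{\mathcal A}$ is the generator of the pair. Put

$$X=W-W',\qquad Y=(y^2+y'^2)^{1/2},\qquad N=(1+X^4+Y^4)^{1/4},\qquad k=|q-q'|_1.$$

With $\bar x=(x_j\mu_j)_j$, we have $q-q'=D-D'+X\bar x$. Thus $k\le CN$. For $z\ge1$, let

$$\Phi(z)=\epsilon z+1-e^{-\epsilon z}+\epsilon(1-z^{-1/2}).$$

Then $0\le\Phi(z)\le3\epsilon z$, $\epsilon\le\Phi'\le3\epsilon$, and $-\Phi''(z)=\epsilon^2e^{-\epsilon z}+\frac34\epsilon z^{-5/2}$.

We will choose $\vartheta\in(0,1)$ and $A_1,A_2>0$, independently of $n$, so that

$$\Lambda=\Phi(N)+A_1\epsilon(1-\vartheta^k)+A_2\epsilon^2Y^2+\epsilon^2(w^9+w'^9)$$

satisfies

$$\tilde{\mathcal A}\Lambda\le-c(1+Y)\qquad\text{whenever }q\ne q'.\tag{C1}$$

Since $\Lambda\ge0$ and $\Lambda(q,q+e_j)\le C\epsilon Z(q)$, the lemma then follows from Dynkin's formula and monotone convergence.

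In Steps 1–3 we assume $\bar w=\max\{w,w'\}\le\epsilon^{-1/2}$. There each arrival rate is at least $cn$ and the total jump rate is at most $Cn$. Also, by (B1) and (B7),

$$\epsilon^2\sum_j(a_j-o_j)\partial_j(y^2/2)\le-cy,\tag{C2}$$

and likewise for the second copy.

*Step 1: the drift of $N$.* By (B2),

$$M_1=\iota/\epsilon+\theta^*(w)-\kappa w+O(\epsilon(y+w)).$$

The sum $\iota/\epsilon+\theta^*(w)$ is nonincreasing in $w$. Therefore

$$\operatorname{sgn}(X)\,\epsilon^2\tilde{\mathcal A}X\le-\kappa\epsilon^2|X|+C\epsilon^{3/2}(1+Y).\tag{C3}$$

Write $P=1+Y^4$. Then $\nabla N=N^{-3}(X^3\nabla X+\frac14\nabla P)$ is bounded, and

$$\nabla^2N=N^{-3}\Big(3X^2(\nabla X)^{\otimes2}+\tfrac14\nabla^2P\Big)-3N^{-7}\Big(X^3\nabla X+\tfrac14\nabla P\Big)^{\otimes2}.$$

The coefficient of $(\nabla X)^{\otimes2}$ equals $3X^2P/N^7$. Since $|\nabla P|\le CY^3$ and $|\nabla^2P|\le CY^2$, it follows that $|\nabla^2N|\le C(1+Y)^2N^{-3}$. Taylor's formula, (C2) and (C3) now give

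$$\begin{aligned}\epsilon^2\tilde{\mathcal A}N&\le N^{-3}\big[-\kappa\epsilon^2X^4-cY^3+C(1+Y)^2\big]+C\epsilon^{3/2}(1+Y)\\&\le CN^{-3}-\kappa\epsilon^2N+C\epsilon^{3/2}(1+Y).\end{aligned}\tag{C4}$$

The last line uses $X^4/N^3=N-P/N^3\ge N-(1+Y)$.

*Step 2: large $N$.* The vector $v=(D+X\bar x,\,D')\in\mathbb R^{2d}$ has the same values of $X,D,D'$ as $(q,q')$, and $|v|\le CN$. By homogeneity, $v\cdot\nabla N=(X^4+Y^4)/N^3$. Hence $|\nabla N|\ge c$ when $N\ge2$.

Since $|\nabla^2N|\le C/N$, for large $N$ one of the $2d$ arrival transitions changes $N$ by at least $c$ in absolute value. All jumps of $N$ are bounded, so $\Phi''$ changes by a bounded factor along a jump. Concavity and (C4) give

$$\tilde{\mathcal A}\Phi(N)\le\epsilon^{-1}\big(CN^{-3}-cN^{-5/2}\big)-\kappa\epsilon N-ce^{-\epsilon N}+C\epsilon^{1/2}(1+Y).$$

So there are constants $N_0$ and $c_0>0$ such that, for $N\ge N_0$,

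$$\tilde{\mathcal A}\Phi(N)\le-c_0+C\epsilon^{1/2}(1+Y).\tag{C5}$$

For $N<N_0$ we use only the bound $\tilde{\mathcal A}\Phi(N)\le C/\epsilon$.

*Step 3: small $N$.* Each jump changes $k$ by one. If $k\ge1$, some arrival decreases it. For a sufficiently small $\vartheta$, therefore,

$$\tilde{\mathcal A}(1-\vartheta^k)\le n\vartheta^{k-1}(1-\vartheta)(C\vartheta-c)\le-cn\vartheta^k.$$

Since $k\le CN_0$ when $N<N_0$, we can choose $A_1$ so that the first two terms of $\Lambda$ together satisfy the bound (C5) for all $N$. By (C2), $\epsilon^2\tilde{\mathcal A}Y^2\le C-cY$. Choose $A_2$ so that $A_2$ times this $C$ is at most $c_0/2$. The last term of $\Lambda$ contributes at most $C\epsilon^2$, by (B3). This proves (C1) for $\bar w\le\epsilon^{-1/2}$.

*Step 4: large workloads.* Suppose $\bar w>\epsilon^{-1/2}$. The total jump rate is at most $C\epsilon^{-2}\bar w$, and the first three terms of $\Lambda$ have jumps of size at most $C\epsilon\bar w$. They contribute at most $C\bar w^2/\epsilon\le C\bar w^4$. By (B3), the last term contributes at most $C-c\epsilon^2\bar w^9\le C-c\bar w^5$. Since $1+Y\le C\bar w^3$, (C1) holds here too. ∎

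**Lemma 5.** *There is a function $H$ of polynomial growth such that $\Gamma+\mathcal AH=\epsilon J^n(\Pi_x)$ under the actions of $\Pi_x$, and*

$$H(q+e_j)-H(q)=-\epsilon m_jg+O(\epsilon^2Z).$$

**Proof.** We have $\sum_j(\kappa_j-\kappa)m_jq_j=\sum_j\kappa_jm_jD_j$. Under $\Pi_x$, therefore, (B5) reads $\Gamma+\mathcal Ah=\beta+\epsilon\varphi$ with $|\varphi|\le C(1+y)$.

For $\alpha>0$, let $U_\alpha(q)=\mathbb E_q\int_0^\infty e^{-\alpha t}\varphi(Q(t))\,dt$, so that $\varphi+\mathcal AU_\alpha=\alpha U_\alpha$. Letting the two copies in Lemma 4 move together after $T$ gives

$$|U_\alpha(q+e_j)-U_\alpha(q)|\le C\epsilon Z(q),$$

uniformly in $\alpha$. Along some sequence $\alpha\downarrow0$, the functions $U_\alpha-U_\alpha(0)$ thus converge pointwise to a function $U$ with the same bound. Moreover, $\varphi+\mathcal AU$ is constant, because $\alpha(U_\alpha(q)-U_\alpha(0))\to0$.

Set $H=h+\epsilon U$. Then $\Gamma+\mathcal AH$ is constant, and Lemma 1 identifies the constant as $\epsilon J^n(\Pi_x)$. ∎

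**Proof of Theorem 1.** Lemma 3(i) gives $\langle y\rangle\le C$ for every limit of the occupation measures of $\Pi_x$. Hence $\Delta^n(\Pi_x)\le C$. For any policy, $\langle|D|\rangle\le\Delta^n(\Pi)$, so (B6) gives

$$J^n(\Pi)=\sqrt n\,\beta+\mathcal E+O(1+\Delta^n(\Pi)).$$

Since $\mathcal E\ge0$, with equality for $\Pi_x$, part (i) follows.

For part (ii), keep the tracking rule and let $\delta$ be arbitrary. By Lemma 5 and the bound $\epsilon^2q_jg\le C\epsilon$,

$$\begin{aligned}\Gamma+\mathcal AH-\epsilon J^n(\Pi_x)&=\sum_l(\delta_l-\delta_l^*)\Big[F_l+\frac1\epsilon\sum_jb_{jl}(1-\epsilon^2\nu_jq_j)\big(H(q+e_j)-H(q)\big)\Big]\\&\ge\sum_l|\delta_l-\delta_l^*|\,\big(\eta_l|g-c_l|-C\epsilon Z\big)\\&\ge-C\epsilon Z\sum_l\mathbf 1\big\{\min\{1,|w-\tau_l|\}\le C\epsilon Z\big\}.\end{aligned}$$

The last step uses (3). Suppose the $l$th indicator equals one. If $|w-\tau_l|\le1$, then $Z\le C(1+y)$ and $|\xi_l|\le C(1+y)$, so $Z\le C\omega_l(1+y)^3$. If $|w-\tau_l|>1$, then $Z\le C\epsilon Z^2$. Averaging under $\Pi$ gives

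$$J^n(\Pi)-J^n(\Pi_x)\ge-C\sum_l\langle\omega_l(1+y)^3\rangle-C\epsilon\langle Z^2\rangle\ge-C\epsilon,$$

by Lemmas 1 and 3 with $S=0$. ∎

## D Proof of Theorem 2

We work in setting (P) and write $S_k=\langle gs_k\rangle$, so that $S=S_{d-1}$.

A quantity depending on $n$ and the policy is *negligible* if, for every $\zeta>0$, its absolute value is at most

$$C_\zeta\,\epsilon+\zeta(\mathcal E+S)$$

for all $n\ge n_\zeta$ and all admissible policies. We write $\simeq$ for equality up to a negligible quantity.

By Lemmas 1 and 3, $\langle\iota\rangle$, $\langle B\rangle$ and $\epsilon\langle1+y\rangle$ are negligible. By (3), for each fixed $K\ge K_0$ and large $n$,

$$\langle|\delta-\delta^*|\rangle\le C\langle B_K\rangle+\frac{C\langle R\rangle}{K\epsilon}\le CK\epsilon+\frac{C\mathcal E}K.$$

Here and below $C$ does not depend on $K$. As $K$ is arbitrary,

$$\langle|\delta-\delta^*|\rangle\simeq0.\tag{D1}$$

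The thresholds divide $[0,\infty)$ into intervals, which we take closed on the left. Call a bounded function $\psi$ *regular* if it is smooth on each of these intervals and each of its derivatives is $O(1/(1+w))$. It may jump at the thresholds. Products and piecewise derivatives of regular functions are regular, and so are $g$, $wg$, $wg'$ and $b_j^*$.

The next three lemmas evaluate the averages that appear in the cost.

**Lemma 6.** *If $\psi$ is regular, then $\langle\psi\,(u_j-\rho_j)\rangle\simeq0$ for every $j$. If $\psi$ is also continuous, then for $j<d$,*

$$\epsilon^{-1}\langle\psi\,(u_j-\rho_j)\rangle\simeq m_j\langle b_j\psi+2\rho_j\psi'\rangle.$$

**Proof.** Fix $K\ge K_0$ and take $n$ large. On each interval $[\tau_l-K\epsilon,\tau_l+K\epsilon]$, replace $\psi$ by the cubic with the same values and first derivatives at the endpoints. The resulting function $\tilde\psi$ has a Lipschitz derivative. On these intervals, for $i=0,1,2$,

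$$|\tilde\psi^{(i)}|\le C(K\epsilon)^{-i},\qquad\text{and}\qquad|\tilde\psi^{(i)}-\psi^{(i)}|\le C(K\epsilon)^{1-i}\ \text{ if $\psi$ is continuous}.$$

Let $j<d$. We have the exact identity

$$\mathcal A(q_j\tilde\psi)=q_j\mathcal A\tilde\psi+a_j\tilde\psi(w+\epsilon m_j)-o_j\tilde\psi(w-\epsilon m_j).$$

Here $\epsilon^2m_ja_j=\rho_j+\epsilon m_jb_j+O(\epsilon^2y)$ and $\epsilon^2m_jo_j=u_j+O(\epsilon^2y)$. Also $|M_1|+M_2\le C(1+w)$ when $q_j>0$. Multiply by $\epsilon^2m_j$, expand $\tilde\psi$, and average. This gives

$$\langle\tilde\psi\,(u_j-\rho_j)\rangle=\epsilon m_j\langle b_j\tilde\psi+(\rho_j+u_j)\tilde\psi'\rangle+O\Big(\epsilon^2\big\langle(1+y)\big(1+(K\epsilon)^{-i}B_K\big)\big\rangle\Big),\tag{D2}$$

with $i=2$ in general and $i=1$ for continuous $\psi$.

In the general case, the first term on the right is $O(\epsilon)$, since $\langle B_K\rangle\le CK\epsilon$. By Lemma 3(iii), the error is $O(\epsilon^2\langle1+y\rangle+\epsilon+S/K^2)$. Replacing $\tilde\psi$ by $\psi$ on the left costs $O(K\epsilon)$. As $K$ is arbitrary, the first claim holds for $j<d$. It follows for $j=d$ from

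$$\sum_j(u_j-\rho_j)=-\iota.\tag{D3}$$

For continuous $\psi$, divide (D2) by $\epsilon$. The error becomes $O(\epsilon\langle1+y\rangle+K\epsilon+S/K)$. Replacing $\tilde\psi$ by $\psi$ on both sides costs $O(K^2\epsilon)$. Finally, $\langle u_j\psi'\rangle\simeq\rho_j\langle\psi'\rangle$ by the first claim. ∎

**Lemma 7.** *We have $\langle\iota\rangle/\epsilon\simeq\sigma^2\pi(0)/2$, and $\langle\psi\rangle\simeq\pi[\psi]$ for every regular $\psi$.*

**Proof.** Let $\chi(w)=\frac2{\sigma^2\pi(w)}\int_w^\infty\psi\pi$. This function is continuous and solves

$$\frac{\sigma^2}2\chi'+(\theta^*-\kappa w)\chi=-\psi.$$

On $[\tau_1,\infty)$ it equals $\mathcal T\psi$. By (A1) and the differential equation, $\chi$ is regular and $\chi=O(1/(1+w))$. Taylor's formula and (B2) give

$$\begin{aligned}\mathcal A\int_0^w\chi&=\chi M_1+\tfrac12\chi'M_2+O(\epsilon+B)\\&=\frac{\chi(0)\iota}\epsilon-\psi+(\theta(\delta)-\theta^*)\chi+\tfrac12\chi'\sum_jm_j(u_j-\rho_j)+O(\epsilon(1+y)+B).\end{aligned}$$

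Average, and use (D1) and Lemma 6. The result is

$$\langle\psi\rangle\simeq\frac{2\pi[\psi]}{\sigma^2\pi(0)}\cdot\frac{\langle\iota\rangle}\epsilon.$$

The choice $\psi=1$ gives the first claim, and the second follows. ∎

**Lemma 8.** *For $k<d$, we have $(1-\bar\rho_k)\langle gy_k\rangle\simeq\pi[g]\sum_{j\le k}\rho_jm_j+S_k$.*

**Proof.** Let $V=\frac12(y_k^2+\sum_{j\le k}m_j^2q_j)$. For $j\le k$, a class $j$ arrival raises $V$ by $m_jy_k+m_j^2$, and a departure lowers it by $m_jy_k$. By (B1),

$$\epsilon^2\mathcal AV=\sum_{j\le k}\rho_jm_j-(1-\bar\rho_k)y_k+s_k+O\big(\epsilon(1+w)(1+y)\big).$$

We have $V\le Cy(1+y)$, and $|\mathcal Ag|\le C/(1+w)$ for $q\ne0$. So $\epsilon^2V\mathcal Ag=O(\epsilon(1+y))$. The products of the jumps of $g$ and $V$ contribute the same order. Hence

$$\epsilon^2\mathcal A(gV)=g\sum_{j\le k}\rho_jm_j-(1-\bar\rho_k)gy_k+gs_k+O(\epsilon(1+y)).$$

Average, and apply Lemma 7 to $g$. ∎

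**Proof of Theorem 2.** A third-order Taylor expansion gives

$$\mathcal A\int_0^wg=gM_1+\tfrac12g'M_2+\tfrac16g''M_3+O(\epsilon^2+\epsilon B).$$

Subtract this from $\Gamma$ and insert (B2) and (B4). In the lower-order terms, use $\epsilon m_dq_d=w-\epsilon y$ and $q_j=O(y)$ for $j<d$. Then average and divide by $\epsilon$. The term containing $M_3$ is negligible by Lemma 6, and we obtain

$$\begin{aligned}J^n(\Pi)-\sqrt n\,\beta\simeq{}&\mathcal E+\Big\langle g\sum_j(\kappa_j-\kappa_d)m_jq_j\Big\rangle-\frac1{2\epsilon}\Big\langle g'\sum_jm_j(u_j-\rho_j)\Big\rangle\\&+\nu_d\langle w\,b_d\,g\rangle-\frac12\Big\langle g'\Big(\sum_jm_j^2b_j+m_d(\gamma_d-r_d)w\Big)\Big\rangle.\end{aligned}\tag{D4}$$

In the second line, (D1) and Lemma 7 let us replace $b_j$ by $b_j^*$ and $\langle\cdot\rangle$ by $\pi[\cdot]$.

For the first average in (D4), write $\sum_j(\kappa_j-\kappa_d)m_jq_j=\sum_{k<d}(\kappa_k-\kappa_{k+1})y_k$ and apply Lemma 8. For the second, (D3) gives

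$$\sum_jm_j(u_j-\rho_j)=\sum_{j<d}(m_j-m_d)(u_j-\rho_j)-m_d\iota.$$

Since $g'$ is continuous and regular, Lemmas 6 and 7 and (D1) yield

$$-\frac1{2\epsilon}\Big\langle g'\sum_jm_j(u_j-\rho_j)\Big\rangle\simeq-\frac12\sum_jm_j(m_j-m_d)\,\pi[b_j^*g'+2\rho_jg'']+\frac{m_d\sigma^2}4\pi(0)g'(0).$$

The last term equals $-\kappa_dm_d\,\pi[g]/2$ by Proposition 1. Collecting terms, we find that every admissible policy satisfies

$$J^n(\Pi)\simeq\sqrt n\,\beta+\beta_1+\mathcal E+\sum_{k<d}\frac{\kappa_k-\kappa_{k+1}}{1-\bar\rho_k}\,S_k.\tag{D5}$$

Under $\Pi_*$, the quantity $\mathcal E$ and all the $S_k$ vanish, so negligible quantities are $O(\epsilon)$. This proves the expansion in part (i). Next apply (B6) with $x=e_d$. Both $\mathcal E$ and the average there are nonnegative, so $J_*^n\ge\sqrt n\,\beta-C$. This completes part (i).

For part (ii), note that all coefficients in (D5) are nonnegative. If $\kappa_{d-1}>\kappa_d$, the coefficient of $S=S_{d-1}$ is positive. If $d=1$, then $S=0$. Take $\zeta$ smaller than one and, when $d>1$, smaller than that coefficient. The error $\zeta(\mathcal E+S)$ is then absorbed, and

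$$J^n(\Pi)\ge\sqrt n\,\beta+\beta_1-C_\zeta\,\epsilon$$

for every admissible $\Pi$. Together with part (i), this proves part (ii). ∎

## E Proof of Proposition 2

Take a single one-time class with $\lambda_1=\mu_1=\gamma_1=1$ and $\theta_0=-1$. Then $\kappa=1$ and $\sigma^2=2$. For a large $\eta_1=\eta$, to be fixed below, set

$$\theta_1=\eta-1,\qquad\tau=6/\eta,\qquad c_1=\chi_0(\tau),\qquad F_1=\eta c_1.$$

Let $g$ be the function $g_\beta$ of Section A with $\beta=1$, and put $p=g(0)\ge\chi_0(0)>c_1$. Then $g$ solves (2), equals $\chi_0$ on $[\tau,\infty)$, and has threshold $\tau$. Formula (4) becomes

$$\beta_1=-\tfrac12\pi[g]+\tfrac12\pi\big[(\theta^*+w)|g'|\big].$$

We show that engaging in one more state lowers the cost by at least $c\epsilon$.

*Step 1: the choice of $\eta$.* In this step, constants do not depend on $\eta$. Let $\phi$ solve

$$\phi'+(\theta_1-w)\phi=-\beta_1-\theta_1g'-\tfrac12g''\quad\text{on }[0,\tau],\qquad\phi(0)=0.\tag{E1}$$

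By (A2),

$$\phi(\tau)=\int_0^\tau\frac{\pi(w)}{\pi(\tau)}\Big(\tfrac12(\theta_1+w)|g'|-\tfrac12g-\beta_1\Big)dw.\tag{E2}$$

Since $\theta_1\tau\le6$, Gronwall's inequality applied to (A2) backward from $\tau$ shows that $g+|g'|\le C$ on $[0,\tau]$. For large $\eta$ we have $\theta_1>\tau$, so $\pi$ is largest at $\tau$. Also $\pi(\tau)\le C$, because $\pi(\tau)\int_0^\infty e^{-(1+\tau)z-z^2/2}dz\le1$. These bounds and the boundedness of $w|\chi_0'|$ give $\beta_1\le C$.

As $\pi|g'|$ is decreasing, (E2) now yields

$$\phi(\tau)\ge\tfrac12\theta_1\tau\,|g'(\tau)|-C\tau.$$

When $\eta\to\infty$, we have $\theta_1\tau/2\to3$ and $|g'(\tau)|\to|\chi_0'(0)|>0$. Fix $\eta$ so large that

$$\phi(\tau)>2|g'(\tau)|.\tag{E3}$$

*Step 2: the marginal value in the $n$th system.* The policy $\Pi_*$ engages when $q<q_0=\lceil\tau/\epsilon\rceil$. Take $H$ from Lemma 5. Put $G(0)=p$ and $G(q)=(H(q-1)-H(q))/\epsilon$ for $q\ge1$. The equation for $H$ becomes

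$$F_1\delta^*-\frac{G(q+1)-G(q)}\epsilon-\theta^*G(q+1)+wG(q)=\epsilon J^n(\Pi_*),\qquad q\ge0.\tag{E4}$$

By Theorem 2, the right side is $\beta+\epsilon\beta_1+O(\epsilon^2)$. By (2) and (E1), the sequence $g(\epsilon q)+\epsilon\phi(\epsilon q)$ satisfies (E4) up to $O(\epsilon^2)$ for $q\le q_0-2$. It also has the initial value $p$. The discrete Gronwall inequality gives

$$G(q_0-1)=g(\epsilon(q_0-1))+\epsilon\phi(\tau)+O(\epsilon^2).$$

In the next two steps of (E4), we have $G=c_1+O(\epsilon)$ and $w=\tau+O(\epsilon)$. Because $F_1=\eta c_1$, each step changes $G$ by $\epsilon g'(\tau)+O(\epsilon^2)$, whichever value $\delta^*$ takes. Since $g(\epsilon(q_0-1))>c_1$, (E3) implies

$$G(q_0+1)-c_1\ge\epsilon\big(\phi(\tau)-2|g'(\tau)|\big)-C\epsilon^2\ge c\epsilon.$$

*Step 3: a better policy.* Let $\Pi'$ engage when $q\le q_0$, and let $\mathsf P$ be the stationary distribution of the resulting birth–death chain. The ratio

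$$\frac{\mathsf P(q+1)}{\mathsf P(q)}=\frac{1+\epsilon\theta(\delta)}{1+\epsilon^2(q+1)}$$

lies in $[1,2]$ for $q\le q_0$ and is at most $1-\epsilon$ for $q>q_0$. Hence $\mathsf P(q_0)\ge(q_0+1+2/\epsilon)^{-1}\ge c\epsilon$.

The two policies differ only at $q_0$. Averaging $\Gamma+\mathcal AH$ under $\Pi'$ therefore gives

$$J^n(\Pi_*)-J^n(\Pi')=\frac\eta\epsilon\,\mathsf P(q_0)\big(G(q_0+1)-c_1\big)\ge c\epsilon.\qquad∎$$
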